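# A Mirror Proof of Descent and Convergence in the Fermat Location Problem

Claude

*Autonomous unpublished manuscript*

*The Fermat location problem asks for the point of least weighted total Euclidean distance from m given vertices. In 1978 Ostresh enlarged Weiszfeld's descent theorem in three ways. (1) From a nonvertex point in the affine hull of the vertices, the objective falls on moving to any other point of the closed ball that is centered at the Weiszfeld iterate and passes through the current point. (2) Vertices may be deleted if their total weight is at most the gradient norm of the remaining terms, and the step adjusted for that weight does not raise the objective. (3) For noncollinear vertices, the objective falls at every nonextreme point of the convex hull of the current point and these iterates. This paper derives all three from one short lemma on the signed distances of the vertices from the perpendicular bisector of the step. The same lemma shows that, for noncollinear vertices, Ostresh's modified Weiszfeld algorithm converges from every starting point. That proof needs neither repulsion from vertices nor Fejér monotonicity.*

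In the Fermat location problem, a facility is to be placed so that a weighted sum of its distances from finitely many points is as small as possible. The standard iteration is due to WEISZFELD [11]. KUHN [2] proved that for noncollinear data it converges to the optimum, provided that no iterate falls on one of the given points.

OSTRESH [6] showed that the descent property belongs to whole regions, not just to Weiszfeld's iterate. His main result has three parts (Theorem 3, Lemma 2 and Theorem 4 of Ref. [6]), which reappear below as Theorems 2, 3 and 4. He applied it to a modification that cannot stall at a nonoptimal given point; see also Ref. [7] and VARDI AND ZHANG [9]. His proof expands sums of squared distances once for the ball and again for the deleted vertices. To obtain strict descent on the surface of the ball, it cites a theorem of Borsuk on determining a point from its distances.

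The shortest descent arguments known to me bound the objective by a quadratic function of the new point. See VOSS AND ECKHARDT [10], BECK AND SABACH [1] and, for a related problem, NEUMAYER ET AL. [4]. The quadratic bound gives strict descent inside the ball, but the surface and the deletion of vertices require further argument. The scalar inequality behind that bound is also used here, and I claim no novelty for it. The simplification is to read it as a function of the *vertex*, in which the numerator is affine. No auxiliary quadratic is then formed or minimized. The ball becomes a sign condition on an average, the case of equality is a hyperplane, and deletion is covered by the same lemma. Ostresh's use of the triangle inequality for deleted vertices, and of convexity for the hull, is retained.

The lemma also shortens the proof of convergence. Kuhn's argument, presented anew by MORDUKHOVICH AND NAM [3], shows that iterates are eventually expelled from a neighborhood of a nonoptimal vertex, and then extracts a second subsequence. The argument of Beck and Sabach, extended by NGUYEN [5], proves a three-point inequality, deduces Fejér monotonicity and convergence of the whole sequence, and then examines the limit. Here these stages are replaced by one observation: from any point close to a nonoptimal vertex, a single step already does better than that vertex. No outside result is used in the proofs below.

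## 1. FORMULATION

LET $A_i$, $i\in I=\{1,\dots,m\}$, $m\ge2$, be distinct *vertices* in Euclidean space $E^p$, with *weights* $w_i>0$. Let $E^n$ be the smallest affine subspace containing them. The objective is

$$f(P)=\sum_i w_i\|P-A_i\|.$$

It is convex and tends to infinity with $\|P\|$, so it attains its minimum. If the vertices are noncollinear, then

$$f\left(\frac{X+Y}{2}\right)<\frac{f(X)+f(Y)}{2}\qquad(X\ne Y),\tag{1}$$

because some $A_i$ is off the line $XY$, and the triangle inequality for $X-A_i$ and $Y-A_i$ is then strict. In that case the minimum point $M$ is unique.

Given $P$, write $r_i=\|P-A_i\|$. A *splitting at* $P$ divides $I$ into a nonempty set $J$ of retained indices, with $r_j>0$ for $j\in J$, and a possibly empty set $K$ of deleted indices. Put

$$G_J(P)=\sum_{j\in J}\frac{w_j(P-A_j)}{r_j},\qquad s_J(P)=\sum_{j\in J}\frac{w_j}{r_j},\qquad w_K=\sum_{k\in K}w_k .$$

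The argument $P$ is omitted when it is clear. The *natural* splitting deletes $k$ if $P=A_k$, and deletes nothing if $P$ is not a vertex. The following classical test (see Ref. [2]) is needed only for convergence.

**THEOREM 1.** *If $\|G_J\|\le w_K$ for the natural splitting at $P$, then $P$ minimizes $f$.*

*Proof.* For $j\in J$ and any $X$, we have $\|X-A_j\|\ge (X-A_j)\cdot(P-A_j)/r_j$. Summing gives $f(X)-f(P)\ge G_J\cdot(X-P)+w_K\|X-P\|\ge0$. ∎

## 2. WEISZFELD ITERATION AND THE MIRROR LEMMA

IF $P$ is not a vertex, its Weiszfeld iterate is the average of the vertices with weights $w_i/r_i$:

$$W(P)=\frac1{s_I}\sum_i\frac{w_i}{r_i}A_i=P-\frac{G_I}{s_I}.\tag{2}$$

Consider any step from a point $P$ to a point $Q=P+de$, where $d>0$ and $\|e\|=1$. Call the perpendicular bisector of $PQ$ the *mirror*. The signed distance from the mirror, positive on the side of $Q$, is the affine function

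$$h(X)=e\cdot(X-P)-d/2,$$

and

$$\|X-P\|^2-\|X-Q\|^2=2d\,h(X).\tag{3}$$

**LEMMA 1 (Mirror Lemma).** *Suppose that some splitting at $P$ satisfies*

$$\sum_{j\in J}\frac{w_j}{r_j}\,h(A_j)\ \ge\ w_K.\tag{4}$$

*Then $f(Q)\le f(P)$. The inequality is strict unless $K$ is empty and every vertex lies on the mirror.*

*Proof.* Let $q_i=\|Q-A_i\|$. For $j\in J$, (3) gives

$$r_j-q_j=\frac{2d\,h(A_j)}{r_j+q_j}\ \ge\ \frac{d\,h(A_j)}{r_j},$$

strictly unless $h(A_j)=0$. Indeed, replacing $q_j$ by $r_j$ enlarges the denominator when the numerator is positive, and reduces it when the numerator is negative. For $k\in K$, the triangle inequality gives $r_k-q_k\ge-d$. Multiply by the weights and add: by (4), $f(P)-f(Q)\ge0$. Equality forces $h(A_j)=0$ for all $j\in J$, and then (4) forces $K$ to be empty. ∎

By the definition of $h$, condition (4) may also be written

$$-e\cdot G_J-s_J\,d/2\ \ge\ w_K.\tag{5}$$

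## 3. THE EXTENDED DESCENT THEOREMS

EACH of Ostresh's three assertions now follows in a few lines.

**THEOREM 2 (Ball).** *Let $P$ be a nonvertex point and $C=W(P)$. If $Q\ne P$, if $\|Q-C\|\le\|P-C\|$, and if $P$ or $Q$ lies in $E^n$, then $f(Q)<f(P)$.*

*Proof.* Take $J=I$. Since $h$ is affine, the left side of (4) is $s_I\,h(C)$, which is nonnegative by (3). The mirror contains neither $P$ nor $Q$, so it does not contain $E^n$, and hence misses some vertex. Apply Lemma 1. ∎

Ostresh assumes that both points lie in $E^n$. Since $C\in E^n$ always, the present form includes Weiszfeld's descent theorem as the case $Q=C$.

Call a splitting at $P$ *admissible* if $\|G_J\|\ge w_K$. Its iterate is

$$P_J=P-\frac{2(\|G_J\|-w_K)}{s_J}\,\frac{G_J}{\|G_J\|},$$

read as $P_J=P$ when $\|G_J\|=w_K$. This is the point $P'_J$ of Ref. [6].

**THEOREM 3 (Deletion).** *For every admissible splitting, $f(P_J)\le f(P)$. The inequality is strict if $K$ is nonempty and $P_J\ne P$.*

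*Proof.* If $Q=P_J\ne P$, then $-e\cdot G_J=\|G_J\|$ and $s_Jd/2=\|G_J\|-w_K$. So (5) holds, and Lemma 1 applies. ∎

Let $H$ be the convex hull of $P$ and the iterates $P_J$ of all admissible splittings at $P$.

**THEOREM 4 (Hull).** *If the vertices are noncollinear, then $f(Q)<f(P)$ for every $Q\in H$ that is not an extreme point of $H$.*

*Proof.* By Theorem 3 and convexity, $f\le f(P)$ on $H$. The point $Q$ is the midpoint of two distinct points of $H$, so (1) applies. ∎

This completes the proof of Ostresh's main result. The strictness in Theorem 3, which Ref. [6] does not assert, comes at no extra cost.

His supplementary lemma, that a vertex can be deleted at any nonvertex point interior to the convex hull of the vertices, is also quickly recovered. If a nonvertex $P$ lies anywhere in that hull, then $G_I\cdot(P-A_k)\le0$ for some $k$. With $K=\{k\}$ this says $G_J\cdot(P-A_k)/r_k\le-w_k$, so the splitting is admissible.

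We turn to the modified algorithm. Using the natural splitting at $P$, set

$$T(P)=\begin{cases}(P+P_J)/2&\text{if }\|G_J\|>w_K,\\ P&\text{otherwise.}\end{cases}$$

By (2), $T=W$ except at the vertices.

**THEOREM 5 (Convergence).** *If the vertices are noncollinear, then for every $P_0\in E^p$ the sequence $P_{t+1}=T(P_t)$ converges to $M$.*

*Proof.* By Theorem 4, $f(T(P))<f(P)$ whenever $T(P)\ne P$. By Theorem 1, this is the case for all $P\ne M$. We show more: for each $Z\ne M$,

$$f(T(P))<f(Z)\quad\text{for all }P\text{ sufficiently near }Z.\tag{6}$$

We have just seen this for $P=Z$. If $Z$ is not a vertex, (6) follows by continuity.

Let $Z=A_k$ and $J=I\setminus\{k\}$, so that $\|G_J(Z)\|>w_k$ by Theorem 1. For $P\ne Z$ near $Z$, the point $Q=T(P)=W(P)$ satisfies

$$Q-Z=\frac1{s_I(P)}\sum_{j\in J}\frac{w_j(A_j-Z)}{\|P-A_j\|}.\tag{7}$$

As $P\to Z$, the sum tends to $-G_J(Z)\ne0$ and $s_I(P)\to\infty$. Thus the step from $Z$ to $Q$ has positive length $d\to0$ and direction $e\to-G_J(Z)/\|G_J(Z)\|$. For this step the left side of (5) tends to $\|G_J(Z)\|>w_k$. Lemma 1, applied at $Z$ with $K=\{k\}$, gives $f(Q)<f(Z)$ for $P$ near $Z$. This proves (6).

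Since $f(P_t)$ never increases, the sequence is bounded, and each cluster point $Z$ has $f(Z)\le f(P_t)$ for all $t$. By (6), $Z$ can only be $M$. ∎

Formula (7) is the one used in Kuhn's proof, which estimates the length of this vector. The proof above uses its direction. The passage from (6) to convergence is a standard device; see POLAK [8]. Kuhn's theorem is the case of Theorem 5 in which no iterate is a vertex.

## 4. EXAMPLES

TWO planar examples show how deletion works and where its usefulness ends.

The first concerns the choice of $K$. Move $w_K$ to the left side of (4). Each vertex then contributes $w_ih(A_i)/r_i$ if retained and $-w_i$ if deleted. For a given step it is therefore best to delete exactly those vertices with $h(A_i)<-r_i$, and no enumeration of subsets is needed.

Take the data of Ostresh's first example: $A_1=(-1,0)$ with weight 3, and $A_2=(1.1,0)$, $A_{3,4}=(0,\pm1)$, $A_{5,6}=(2,\pm1)$ with weight 1. Let $P=(1,0)$ and $Q=(0.2,0)$, so that $h(x,y)=0.6-x$. Only $A_2$ is to be deleted, and (4) reads

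$$2.4+\frac{1.2-2.8}{\sqrt2}\approx1.27\ \ge\ 1.$$

Hence $f(Q)<f(P)$, although $Q$ lies well outside the ball of Theorem 2, which has center about $(0.86,0)$ and radius about $0.14$.

The second example shows that the natural splitting in Theorem 5 cannot be freely replaced. Ostresh closes his paper by suggesting that the nearest vertex be deleted whenever $\|G_J\|>w_K$, with $(P+P_J)/2$ as the next iterate. Take unit weights at $A_{1,2}=(0,\pm\sqrt{12})$ and $A_3=(1,0)$, and let $J=\{1,2\}$. Since $\|G_J(A_3)\|=2/\sqrt{13}<1$, we have $M=A_3$.

At $P=(x,0)$ with $x>2$, the nearest vertex is $A_3$. Writing $\rho=\sqrt{x^2+12}$, we find $\|G_J\|=2x/\rho>1$ and $s_J=2/\rho$. The next iterate is therefore $(x',0)$ with $x'=\rho/2$, and

$$x'^2-4=(x^2-4)/4 .$$

Every step descends, as Theorem 4 requires, but the iterates converge to $(2,0)\ne M$. That variant thus needs a safeguard. The algorithm of Theorem 5 needs none.
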